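# One algorithm is optimal for many column subset selection criteria for a few columns, assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $k$ columns can be selected from a rational matrix in time $f(k)$ times a polynomial in the input size. All lower bounds assume the Exponential Time Hypothesis (ETH). The approximation threshold is $\sqrt2$ for two-norm minimization, $2$ for stable rank maximization, and an explicit constant for minimization of each Schatten $p$-norm with $p>2$. We also obtain the thresholds for volume and S-optimality, and rule out constant factors for pseudo-inverse norms and condition numbers.

These results have a common source. If the best submatrix has Gram matrix $G$, then a single algorithm essentially attains the spectrum of $P+\operatorname{diag}Q$ for some positive semidefinite splitting $G=P+Q$. When the columns must come from prescribed groups, every such splitting can be forced. For that grouped problem, and comparison with submatrices of bounded condition number, the algorithm is optimal for every singular value criterion that satisfies three regularity conditions.

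## 1. Introduction

If the best $k$ columns of a matrix $A\in\mathbb R^{m\times n}$ are hard to find, how close to them can one get? Ipsen and Saibaba [8] show that many selection criteria are NP hard. Their results do not say which approximation factors are attainable, or whether it helps that only a few columns are wanted. For Schatten $p$-norms they leave open even the existence of an approximation scheme.

We study algorithms whose running time may depend arbitrarily on $k$, for two problems.

- In the *plain problem*, a *selection* $C\in\mathbb R^{m\times k}$ consists of any $k$ columns with distinct indices.
- In the *grouped problem*, the input also contains sets $I_1,\dots,I_k\subset\{1,\dots,n\}$, and the $i$th index must belong to $I_i$.

The plain problem is a special case of the grouped one.

The idea is to split the unknown best columns into components inside and outside a subspace of small dimension. The inner components, with Gram matrix $P$, can be guessed. The outer components, with Gram matrix $Q$, can be replaced by nearly orthogonal vectors of nearly the same lengths. This turns $P+Q$ into $P+\operatorname{diag}Q$. For a criterion $\Phi$ that is to be minimized, the loss is at most
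$$\rho(\Phi)\equiv\sup\frac{\Phi(P+\operatorname{diag}Q)}{\Phi(P+Q)},\tag{1}$$
where the supremum runs over positive semidefinite $P,Q$ of all orders with $P+Q$ nonsingular.

Our main result, Theorem 4, shows that under ETH this loss cannot be avoided in the grouped problem, for every admissible criterion (Section 4). For the criteria with a single value in the middle column of Table 1, it cannot be avoided in the plain problem either.

| Criterion | Plain problem, all matrices | Grouped problem, bounded condition number |
|---|---|---|
| Two-norm | $\sqrt2$ | $\sqrt2$ |
| Schatten $p$-norm, $2<p<\infty$ | $\gamma_p$ | $\gamma_p$ |
| Stable rank | $2$ | $2$ |
| $p$-stable rank, $2<p<\infty$ | at least $2$ | $\infty$ |
| $\operatorname{vol}^{1/k}$ | $e^{1/(2e)}$ | $e^{1/(2e)}$ |
| S-optimality | $e^{1/(2e)}$ | not treated |
| $\operatorname{rvol}^{1/k}$ | between $\sqrt2$ and $\sqrt2\,e^{1/(2e)}$ | $\sqrt2\,e^{1/(2e)}$ |
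| Pseudo-inverse norms, condition numbers | $\infty$ | $\infty$ |

*Table 1. FPT approximation thresholds under ETH. The constant $\gamma_p>1$ is defined in (4), and $\gamma_4=(4/3)^{1/4}$. The last column is $\rho(\Phi)$, in the sense of Theorem 4.*

### 1.1 Complexity theory

Inputs are rational. An algorithm is *fixed-parameter tractable (FPT)* if its running time is at most $f(k)$ times a polynomial in the input size, with $f$ computable. The *threshold* of a criterion is the infimum of all constants $\rho\ge1$ such that some FPT algorithm always returns a selection within a factor $\rho$ of the optimum. A threshold above 1 excludes a polynomial time approximation scheme (PTAS).

ETH asserts that 3SAT with $N$ variables cannot be solved in time $2^{o(N)}$. We use it only through the Parameterized Inapproximability Hypothesis (PIH), which it implies [7].

### 1.2 Overview

We present the algorithm (Section 2), the hard matrices (Section 3), and the theorem for general criteria (Section 4). We then treat norms and stable ranks (Section 5), volumes (Section 6), and pseudo-inverse norms and condition numbers (Section 7). The proofs rely on matrix inequalities (Section 8) and on a hard labeling problem (Section 9).

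### 1.3 Contributions

1. We give a deterministic algorithm that produces a short list of selections without knowing the criterion. For unit-norm columns, fixed $k$ and fixed accuracy, it needs $O(mn)$ operations (Theorem 1).
2. Under ETH, we identify the threshold of every admissible criterion in the grouped problem with bounded condition number (Theorem 4).
3. Under ETH, we obtain the thresholds for the plain problem in Table 1 (Theorems 5–7). The lower bounds hold in the setting of [8], with unit-norm columns and $k\le\min\{\operatorname{rank}(A),m/3\}$. In particular, ETH excludes a PTAS for Schatten $p$-norms, their condition numbers, and $p$-stable ranks, for $p>2$.
4. We prove a sharp Schatten norm inequality between $P+\operatorname{diag}Q$ and $P+Q$ (Lemma 3).

For relative volume and $p$-stable rank in the plain problem we prove only the bounds in Table 1. Residual criteria are not functions of the singular values of $C$, and are not considered.

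### 1.4 Roadmap

For the upper bounds, we enlarge a subspace until it stops capturing more of the best submatrix. At that point the outer components of the chosen columns are nearly orthogonal.

For the lower bounds, we encode labels as columns with a *shared* part and a *private* part. The shared parts produce $P$ for every labeling. The private parts produce $Q$ if the labels are consistent, and nearly $\operatorname{diag}Q$ if they are far from consistent.

### 1.5 Literature

**Norms and stable rank.** It is NP hard to beat the factor $2/\sqrt3$ for the two-norm [3, 8], and $4/3$ for the stable rank [8]. Algorithms for finding large submatrices of small norm appear in [18].

**Volume.** Volume maximization is W[1]-hard [11], and NP hard to approximate within $c^k$ for some $c>1$ [4, 11]. Nikolov [12] attains $e^{k/2+o(k)}$ in polynomial time, and group constraints are studied in [13]. The closest work is by Ohsaka [15]. He excludes FPT factors of $2^{c\sqrt k}$ for some $c>0$ under PIH, and uses a grid to obtain additive approximations for matrices of small rank.

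**Pseudo-inverse norms.** Polynomial time algorithms for A-optimal design are given in [14]. Strong NP hardness under group constraints is proved in [1].

**Techniques.** Our stopping argument is an energy increment, as in [6]. The labeling problem combines Feige's use of many provers [5] with a strong form of Khot's smoothness [10]. The dual form of Lemma 3 is a one-step case, with sharp constant, of Junge's noncommutative Doob inequality [9]. Optimality of one algorithm for a whole class of objectives is in the spirit of [16].

### 1.6 Assumptions

Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order, and $\preceq$ is the Loewner order. The matrix $\operatorname{diag}Q$ is $Q$ with its off-diagonal elements set to zero. The Schatten $p$-norm is $\|\cdot\|_{(p)}$, so that $\|\cdot\|_{(2)}=\|\cdot\|_F$ and $\|\cdot\|_{(\infty)}=\|\cdot\|_2$. As in [8],
$$\operatorname{vol}(C)=\prod_{j=1}^k\sigma_j(C),\qquad \operatorname{rvol}(C)=\frac{\operatorname{vol}(C)}{\|C\|_2^k},\qquad \operatorname{sr}_{(p)}(C)=\frac{\|C\|_{(p)}^p}{\|C\|_2^p}.$$
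The stable rank is $\operatorname{sr}=\operatorname{sr}_{(2)}$. The S-optimality is $\operatorname{vol}^{1/k}$ after the columns have been normalized. In the plain problem we assume $\operatorname{rank}(A)\ge k$. The classical matrix inequalities quoted by name can be found in [2].

## 2. The algorithm

We construct a list that contains a substitute for every selection.

**Theorem 1.** *Let the columns of $A$ have norm at most 1, let $V_0\subset\mathbb R^m$ be a given subspace of dimension at most $k$, and let $0<\eta<1$. For the grouped problem, one can compute a list of at most $2^{\operatorname{poly}(k/\eta)}$ selections in $2^{\operatorname{poly}(k/\eta)}mn$ operations, with the following property.*

*For every selection $C_*$ there are a selection $C$ on the list and an orthogonal projector $\Pi$ onto a subspace $V\supset V_0$ such that*
$$\|\Pi(C-C_*)\|_2\le\eta,\qquad \|C^T(I-\Pi)C-\operatorname{diag}Q\|_2\le\eta^2,$$
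*where $P\equiv C_*^T\Pi C_*$ and $Q\equiv C_*^T(I-\Pi)C_*$. Moreover,*
$$\bigl|\sigma_j(C)-\lambda_j(P+\operatorname{diag}Q)^{1/2}\bigr|\le2\eta,\qquad1\le j\le k.\tag{2}$$

*Proof.* Set $\delta=\eta^2/(4k)$ and $R=\lceil k/\delta^2\rceil$. We build a tree of depth $kR$. A node at depth $t$ carries a subspace $V_t$ with projector $\Pi_t$, and serves the position $i\equiv t+1\pmod k$.

At this node, divide the columns with indices in $I_i$ into cells, so that any two columns $x,x'$ in one cell satisfy
$$\|\Pi_t(x-x')\|_2\le\delta,\qquad \bigl|\|x\|_2^2-\|x'\|_2^2\bigr|\le\delta.$$
Since $\dim V_t\le k+kR$, a grid does this with $2^{\operatorname{poly}(k/\eta)}$ cells. Keep $2k$ columns from each cell, or all of them if there are fewer. Each kept column $x$ creates a child with subspace $V_t+\operatorname{span}(x)$.

A *round* consists of $k$ consecutive steps on a path that serve the positions $1,\dots,k$. The list contains all rounds with distinct column indices. The bounds on its size and on the operation count follow. The arithmetic can be kept rational by using orthogonal bases whose vectors have lengths in $[1,2]$.

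Given $C_*=[c_1^*\ \cdots\ c_k^*]$, follow this path. At a node serving $i$, take $c_i^*$ if it was kept. Otherwise its cell has $2k$ kept columns, and we take one that is outside $C_*$ and unused in the current round. Every round on this path has distinct indices.

Along the path, $\|\Pi_tC_*\|_F^2$ is nondecreasing and lies in $[0,k]$. Hence it grows by at most $\delta^2$ during some round. Let $C=[c_1\ \cdots\ c_k]$ be this round, let $\Pi$ be the projector at its start, and put $r_i=(I-\Pi)c_i$. The cell condition gives $\|\Pi(C-C_*)\|_2\le\sqrt k\,\delta\le\eta$ and $\bigl|\|r_j\|_2^2-Q_{jj}\bigr|\le3\delta$.

For $i<j$, let $\Pi_t$ belong to the node serving $j$ in this round. Then $r_i$ is in the range of $\Pi_t-\Pi$, so
$$|r_i^Tr_j|=|r_i^T(\Pi_t-\Pi)c_j|\le\|(\Pi_t-\Pi)c_j^*\|_2+\|\Pi_t(c_j-c_j^*)\|_2\le2\delta.$$
Thus $\|C^T(I-\Pi)C-\operatorname{diag}Q\|_2\le3k\delta\le\eta^2$.

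Finally, the matrices
$$C'=\begin{bmatrix}\Pi C\\ (C^T(I-\Pi)C)^{1/2}\end{bmatrix},\qquad C''=\begin{bmatrix}\Pi C_*\\ (\operatorname{diag}Q)^{1/2}\end{bmatrix}\tag{3}$$
have Gram matrices $C^TC$ and $P+\operatorname{diag}Q$. Positive semidefinite $X,Y$ satisfy $\|X^{1/2}-Y^{1/2}\|_2\le\|X-Y\|_2^{1/2}$. Hence $\|C'-C''\|_2\le2\eta$, which implies (2). $\square$

**Scaling.** For a general matrix, round each nonzero column norm up to a power of two. For each resulting value $\tau$, discard the columns longer than $\tau$, divide by $\tau$, and apply Theorem 1 with $V_0=\{0\}$. There are at most $n$ runs. For each $C_*\ne0$, one run retains $C_*$ and gives its longest column a norm in $(1/2,1]$.

## 3. Hard matrices

We convert a labeling problem into a matrix (Section 3.1), and analyze the grouped problem (Section 3.2) and the plain problem (Section 3.3).

### 3.1 Construction

An *$r$-partite labeling problem* has a vertex set $U=U_1\cup\dots\cup U_r$ and a multiset $E$ of hyperedges. Each hyperedge contains one vertex from each part, and each vertex lies in exactly $D$ hyperedges. A vertex $u$ has a nonempty set of labels. With label $\alpha$, it sends a *message* $\pi_{h,u}(\alpha)$ to each hyperedge $h\ni u$.

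Let $\operatorname{ag}(u,\alpha;u',\alpha')$ be the number of hyperedges $h$ that contain $u$ and $u'$ and satisfy $\pi_{h,u}(\alpha)=\pi_{h,u'}(\alpha')$. Put $k\equiv r|E|=D|U|$.

Lemma 4 in Section 9 shows that, under ETH and for fixed $r\ge2$ and $\delta>0$, no FPT algorithm distinguishes the following cases.

- **Yes.** Under some labeling, every hyperedge receives $r$ equal messages.
- **No.** Every labeling $\varphi$ has $\sum_{u\ne u'}\operatorname{ag}(u,\varphi(u);u',\varphi(u'))^2\le\delta|E|$.

This holds even for *smooth* instances, in which $\operatorname{ag}(u,\alpha;u,\alpha')^2\le\delta D$ for all $u$ and all $\alpha\ne\alpha'$.

Fix rational matrices $X=[x_1\ \cdots\ x_r]$ and $Y=[y_1\ \cdots\ y_r]$, and put $P=X^TX$ and $Q=Y^TY$.

Let $H$ be a rational orthogonal matrix of order $D$ with elements of magnitude at most $2/\sqrt D$. It exists because the orthogonal cosine transform has elements of magnitude at most $\sqrt{2/D}$, and rational orthogonal matrices are dense in the orthogonal group. Enumeration finds $H$ in time depending only on $D$. At each vertex, identify its $D$ hyperedges with the rows of $H$.

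The matrix $A$ has a *shared* block of rows for each hyperedge $h$, and a *private* block for each pair of a hyperedge and a message. It has a column $(u,i,\alpha)$ for each vertex $u$, each $1\le i\le D$, and each label $\alpha$ of $u$. If $u\in U_j$, then for every $h\ni u$ this column contains

- $H_{hi}\,x_j$ in the shared block $h$, and
- $H_{hi}\,y_j$ in the private block $(h,\pi_{h,u}(\alpha))$.

All other elements are zero. The column has squared norm $P_{jj}+Q_{jj}$, and its private part has squared norm $Q_{jj}$. The construction takes FPT time.

**Lemma 1.** *In a smooth No instance, choose at most $k$ columns, with at most $LD$ at any vertex, where $L\ge1$. Let $\Gamma$ be the Gram matrix of their private parts, and $\omega=\max_jQ_{jj}$. Then*
$$\|\Gamma-\operatorname{diag}\Gamma\|_F^2\le32\,\omega^2L^2\delta k.$$

*Proof.* The element of $\Gamma$ for $(u,i,\alpha)$ and $(u',i',\alpha')$ has magnitude at most $(4\omega/D)\operatorname{ag}(u,\alpha;u',\alpha')$.

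First let $u=u'$. If $\alpha=\alpha'$ and $i\ne i'$, the element vanishes because $H$ is orthogonal. If $\alpha\ne\alpha'$, smoothness bounds its square by $16\omega^2\delta/D$. There are at most $kLD$ ordered pairs at a common vertex, so they contribute at most $16\omega^2L\delta k$.

For $u\ne u'$, consider a random labeling. Independently at each vertex, pick each of its chosen columns with probability $1/(LD)$ and use its label. With the remaining probability use an arbitrary label. Two given columns at different vertices are both picked with probability $(LD)^{-2}$. Taking expectations in the No condition bounds the sum of $\operatorname{ag}^2$ over these pairs by $(LD)^2\delta|E|$. They contribute at most $16\omega^2L^2\delta k$. $\square$

### 3.2 The grouped problem

**Theorem 2.** *Assume ETH. Fix $P,Q$ as above and $\varepsilon>0$. No FPT algorithm distinguishes the following instances of the grouped problem.*

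- **Yes.** *Some selection has a Gram matrix similar to $I_{k/r}\otimes(P+Q)$.*
- **No.** *Every selection $C$ satisfies*
$$\sum_{j=1}^k\Bigl(\lambda_j(C^TC)-\lambda_j\bigl(I_{k/r}\otimes(P+\operatorname{diag}Q)\bigr)\Bigr)^2\le\varepsilon k.$$

*Proof.* Form one group for each of the $k$ pairs $(u,i)$, consisting of all columns $(u,i,\alpha)$.

Let $O$ be the matrix with rows $(h,j)$ and columns $(u,i)$ whose element is $H_{hi}$ if $u$ is the vertex of $h$ in $U_j$, and zero otherwise. It is a row permutation of $I\otimes H$, hence orthogonal. The shared parts of any selection have Gram matrix $O^T(I\otimes P)O$.

In a Yes instance, select the columns $(u,i,\varphi(u))$ for a labeling $\varphi$ with equal messages. Each hyperedge then uses a single private block, so $C^TC=O^T(I\otimes(P+Q))O$.

In a No instance, observe that $\operatorname{diag}\Gamma=O^T(I\otimes\operatorname{diag}Q)O$, because $O$ mixes only coordinates with the same $j$. Thus
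$$C^TC=O^T\bigl(I\otimes(P+\operatorname{diag}Q)\bigr)O+(\Gamma-\operatorname{diag}\Gamma).$$
Apply Lemma 1 with $L=1$ and small $\delta$, followed by the Hoffman–Wielandt inequality. $\square$

### 3.3 The plain problem

Without groups, a selection may concentrate on a few vertices. We control this for the following pairs.

Let $0<\theta<1$ be a dyadic rational, and let $r$ be a power of 4 with $\theta r$ an integer. Let $F$ be the orthogonal Hadamard matrix with elements $\pm r^{-1/2}$. Split it into its first $(1-\theta)r$ rows $F_0$ and its last $\theta r$ rows $F_1$. For rational $a,b>0$, the choice $X=aF_0$, $Y=bF_1$ defines a *two-level pair*. It has $\operatorname{diag}Q=\theta b^2I$, and the following eigenvalues.

| | Fraction $1-\theta$ | Fraction $\theta$ |
|---|---|---|
| $P+Q$ | $a^2$ | $b^2$ |
| $P+\operatorname{diag}Q$ | $a^2+\theta b^2$ | $\theta b^2$ |

**Theorem 3.** *Assume ETH. Fix a two-level pair with $(1-\theta)a^2+\theta b^2=1$ and $\theta r>1$. No FPT algorithm distinguishes the following matrices with unit-norm columns and $k\le\min\{\operatorname{rank}(A),m/3\}$.*

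- **Yes.** *Some $k$ columns have a Gram matrix similar to $I_{k/r}\otimes(P+Q)$.*
- **No.** *For any $k$ columns $C$, the $(\theta-1/r)k$ smallest eigenvalues of $C^TC$ have mean at most $d_r\equiv\theta b^2+2/(\theta r-1)$.*

*Proof.* Use the construction with $\delta=(6r^2)^{-2}$. The columns have unit norm, and the Yes case is as in Theorem 2. Zero rows ensure $m\ge3k$. If $\operatorname{rank}(A)<k$, then the labeling problem is a No instance and the reduction can answer directly.

Take any $k$ columns in a No instance, and put $d=\theta b^2<1$. Call a chosen column *light* if at most $rD$ columns were chosen at its vertex, and *heavy* otherwise. Let there be $k_1$ light and $k_2$ heavy columns.

Let $N_1\subset\mathbb R^k$ consist of the vectors that are supported on the light columns and annihilated by the shared rows of $C$. Define $N_2$ in the same way for the heavy columns.

There are $(1-\theta)k$ shared rows, so $\dim N_1\ge k_1-(1-\theta)k$. Lemma 1 with $L=r$ gives $\|\Gamma-dI\|_F\le\sqrt k/r$ for the light columns. By the Cauchy–Schwarz inequality, the compression of $C^TC$ to $N_1$ has trace at most $d\dim N_1+k/r$.

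The heavy columns lie at no more than $k/(rD)$ vertices, and each vertex has at most $D$ different shared parts. Thus $\dim N_2\ge k_2-k/r$. The compression to $N_2$ has trace at most $dk_2\le d\dim N_2+k/r$.

The orthogonal sum $N_1\oplus N_2$ therefore has dimension $t\ge(\theta-1/r)k$, and the compression to it has trace at most $dt+2k/r\le d_rt$. Ky Fan's minimum principle completes the proof. $\square$

## 4. General criteria

We define admissible criteria, determine their thresholds in the grouped problem, and derive a lower bound for the plain problem.

Let $\Phi$ map positive semidefinite matrices of all orders to $[0,\infty]$, with finite positive values on nonsingular matrices. Write $\Phi(C)$ for $\Phi(C^TC)$. We call $\Phi$ *admissible* if it has these properties.

- **(A1)** $\Phi(G)$ depends only on the distribution of the eigenvalues of $G$, so that $\Phi(I\otimes G)=\Phi(G)$. It can be evaluated to any fixed relative accuracy in FPT time.
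- **(A2)** There is a constant $c$ such that all nonsingular $G,G'$ of equal order satisfy $|\log(\Phi(G')/\Phi(G))|\le c\max_j|\log(\lambda_j(G')/\lambda_j(G))|$.
- **(A3)** For each nonsingular $G$ and $\varepsilon>0$ there is $\delta>0$ such that $\Phi(G')\ge(1-\varepsilon)\Phi(G)$ whenever $G'$ and $I\otimes G$ have the same order $k$ and $\sum_j(\lambda_j(G')-\lambda_j(I\otimes G))^2\le\delta k$.

Neither convexity nor monotonicity is required.

**Examples.** Let $M_q=(k^{-1}\sum_j\lambda_j^q)^{1/q}$, with the usual limits for $q\in\{0,\pm\infty\}$. Take reciprocals of the criteria that are maximized, and remove powers of $k$. This does not change approximation factors, and gives:

- $M_{p/2}^{1/2}$ for norms, $M_{-p/2}^{-1/2}$ for pseudo-inverse norms, and products of these for condition numbers, where $2\le p\le\infty$;
- $M_0^{-1/2}$ for $\operatorname{vol}^{1/k}$, and $(M_\infty/M_0)^{1/2}$ for $\operatorname{rvol}^{1/k}$;
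- $(M_\infty/M_{p/2})^{p/2}$ for $\operatorname{sr}_{(p)}$.

Properties (A1) and (A2) are clear. In (A3), all but a small fraction of the eigenvalues of $G'$ are close to their counterparts. Hence $M_q$ for $q>0$ and $1/M_q$ for $q<0$ cannot decrease much. The mean $M_0$ cannot increase much, because $\log\lambda'\le\log\lambda+(\lambda'-\lambda)/\lambda$. Neither can $\operatorname{sr}_{(p)}/k$, because it is the mean of the numbers $(\lambda_j/\lambda_1)^{p/2}\le1$. So all these criteria are admissible.

Except for $\operatorname{sr}_{(p)}$ with $p>2$, they are also Schur-convex functions of the eigenvalues.

**Theorem 4.** *Let $\Phi$ be admissible, and consider the grouped problem. Say that an algorithm has factor $\rho$ at condition number $\kappa$ if its output $C$ satisfies $\Phi(C)\le\rho\,\Phi(C_*)$ for every selection $C_*$ of full column rank with $\sigma_1(C_*)/\sigma_k(C_*)\le\kappa$.*

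1. *For every $\rho>\rho(\Phi)$ and every $\kappa$, there is an FPT algorithm with factor $\rho$ at condition number $\kappa$.*
2. *Assume ETH. For every $\rho<\rho(\Phi)$ there is a $\kappa$ for which no such algorithm exists.*

*Proof.* (1) Return the best selection on the lists from Section 2, up to the accuracy with which $\Phi$ is evaluated. In the appropriate run, $\sigma_k(C_*)\ge1/(2\kappa)$. Lemma 2 in Section 8 gives
$$\lambda_k(P+\operatorname{diag}Q)^{1/2}\ge\frac1{2\kappa\sqrt k}.$$
The errors in (2) are therefore relative errors of at most $4\eta\kappa\sqrt k$. For any $\varepsilon>0$, property (A2) and a small $\eta$ give
$$\Phi(C)\le(1+\varepsilon)\,\Phi(P+\operatorname{diag}Q)\le(1+\varepsilon)\,\rho(\Phi)\,\Phi(C_*),$$
where all matrices have been returned to their original scale.

(2) Choose $P,Q$ in (1) with ratio greater than $\rho$. By (A1) and (A2), we may assume that they have order at least 2 and rational factors $X,Y$. Let $\kappa^2$ be the condition number of $P+Q$.

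In Theorem 2, a Yes instance has a selection with condition number $\kappa$ and value $\Phi(P+Q)$. For small $\varepsilon$, property (A3) shows that every selection in a No instance has value at least $\rho'\Phi(P+Q)$, with a fixed $\rho'>\rho$. Evaluating $\Phi$ on the output of the algorithm would distinguish the two cases. $\square$

**Corollary 1.** *Assume ETH, and let $\Phi$ be admissible and Schur-convex. Its threshold in the plain problem is at least $\Phi(P+\operatorname{diag}Q)/\Phi(P+Q)$ for every two-level pair with $(1-\theta)a^2+\theta b^2=1$. This holds even for unit-norm columns and $k\le\min\{\operatorname{rank}(A),m/3\}$.*

*Proof.* The ratio does not depend on $r$, so take $r$ large enough that $d_r<1$. In a No instance of Theorem 3, the eigenvalues of $C^TC$ have mean 1. They majorize the vector of mean 1 that has $(\theta-1/r)k$ elements $d_r$ and whose other elements are equal.

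As $r\to\infty$, this vector approaches the eigenvalues of $I\otimes(P+\operatorname{diag}Q)$ in mean square. Apply Schur-convexity and (A3), and conclude as in Theorem 4. $\square$

For the Schur-convex examples, the two-level ratio is continuous in $(\theta,a,b)$ and invariant under a common scaling of $a,b$. For rational $\theta$, the ellipse $(1-\theta)a^2+\theta b^2=1$ contains $(1,1)$, so its rational points are dense. We may therefore use arbitrary $0<\theta<1$ and $a,b>0$ in the lower bounds below.

## 5. Norms and stable rank

We determine the thresholds for the two-norm, the Schatten $p$-norms and the stable rank. For $2<p<\infty$ define
$$\gamma_p\equiv\sup_{0<\theta<1,\ a,b>0}\left(\frac{(1-\theta)(a^2+\theta b^2)^{p/2}+\theta(\theta b^2)^{p/2}}{(1-\theta)a^p+\theta b^p}\right)^{1/p}.\tag{4}$$
Strict convexity, applied with $a=b$, shows that $\gamma_p>1$.

**Theorem 5.** *Assume ETH. In the plain problem, the threshold is $\sqrt2$ for two-norm minimization, $\gamma_p$ for Schatten $p$-norm minimization with $2<p<\infty$, and $2$ for stable rank maximization. In each case it equals $\rho(\Phi)$.*

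*For the $p$-stable rank with $p>2$, the threshold in the plain problem is at least 2, and $\rho(\Phi)=\infty$.*

*Proof.* Lemmas 2 and 3 in Section 8 bound $\rho(\Phi)$ by $\sqrt2$, $\gamma_p$ and $2$.

These factors are attained up to $1+\varepsilon$ without any bound on the condition number. The case $C_*=0$ is trivial. Otherwise, in the appropriate run,
$$\operatorname{trace}(P+\operatorname{diag}Q)=\|C_*\|_F^2\ge1/4.$$
By (2), each norm $\|C\|_{(p)}$ with $2\le p\le\infty$ agrees with that of $(P+\operatorname{diag}Q)^{1/2}$ up to a relative error of $4k\eta$.

For the lower bounds, apply Corollary 1. With $a=b$, the ratio is $\sqrt{1+\theta}$ for the two-norm and $1+\theta$ for the stable rank. Let $\theta\to1$. For the Schatten $p$-norm, the supremum of the ratios is (4).

With $a=b$, the Yes instances contain $k$ orthonormal columns, whose $p$-stable rank is $k$. Since $\operatorname{sr}_{(p)}\le\operatorname{sr}$, the lower bound 2 carries over to the $p$-stable rank.

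Finally, take the direct sum of the $1\times1$ pair $(P,Q)=(1,0)$ with many copies of a two-level pair that has $b=1$ and $a\to0$. Then $\operatorname{sr}_{(p)}/k$ tends to $\theta$ for $P+Q$, and to $\theta^{p/2}$ for $P+\operatorname{diag}Q$. The ratio is unbounded as $\theta\to0$. $\square$

**Example.** For $p=4$, the fraction in (4) is the Rayleigh quotient of
$$B=\begin{bmatrix}1&\sqrt{\theta(1-\theta)}\\ \sqrt{\theta(1-\theta)}&\theta\end{bmatrix}$$
at the vector $(\sqrt{1-\theta}\,a^2,\sqrt\theta\,b^2)$. The matrix $\frac43I-B$ has positive diagonal and determinant $(\theta-\frac23)^2$. Hence $\gamma_4=(4/3)^{1/4}$, attained at $\theta=2/3$ and $a^2=2b^2$.

## 6. Volume, S-optimality and relative volume

Volumes are sensitive to small singular values. We remove the dependence on the condition number by preconditioning.

**Theorem 6.** *In the plain problem, for every $\varepsilon>0$, FPT algorithms approximate the volume within $(1+\varepsilon)e^{k/(2e)}$, and the relative volume within $(1+\varepsilon)2^{k/2}e^{k/(2e)}$.*

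*Under ETH, the thresholds of $\operatorname{vol}^{1/k}$ and of S-optimality equal $e^{1/(2e)}$, and that of $\operatorname{rvol}^{1/k}$ is at least $\sqrt2$. The values of $\rho(\Phi)$ for $\operatorname{vol}^{1/k}$ and $\operatorname{rvol}^{1/k}$ are $e^{1/(2e)}$ and $\sqrt2\,e^{1/(2e)}$.*

*Proof.* Let $C_*$ be optimal. Guess the length $\ell$ of its longest column, and discard all longer columns.

Perform $k$ steps of QR with column pivoting. This gives orthonormal directions $v_1,\dots,v_k$ and pivots $\ell=\mu_1\ge\dots\ge\mu_k>0$. The pivot columns have volume $\mu_1\cdots\mu_k$, and two-norm at most $\sqrt k\,\ell\le\sqrt k\,\|C_*\|_2$. For either criterion, optimality of $C_*$ implies
$$\mu_1\cdots\mu_k\le k^{k/2}\operatorname{vol}(C_*).\tag{5}$$

Let $V_0=\operatorname{span}(v_1,\dots,v_{k-1})$, and let $t_i$ be $k\mu_i$ rounded up to a power of two. Define the rational symmetric matrix $T$ by $Tv_i=t_iv_i$ for $i<k$, and $T=t_kI$ on $V_0^\perp$. Every column $x$ has $|v_i^Tx|\le\mu_i$ and distance at most $\mu_k$ from $V_0$. Hence $\|T^{-1}x\|_2\le1$.

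Apply Theorem 1 to $T^{-1}A$ and $V_0$. Let $C$ be the resulting substitute for $C_*$ among the columns of $A$, and let $B',B''$ be the matrices (3) for the preconditioned columns.

Since $V\supset V_0$, the matrix $T$ commutes with $\Pi$ and equals $t_kI$ on $V^\perp$. Put $\widehat T=T\oplus t_kI$. Then $\widehat TB'$ has Gram matrix $C^TC$, and $\widehat TB''$ has Gram matrix $P+\operatorname{diag}Q$, where $P=C_*^T\Pi C_*$ and $Q=C_*^T(I-\Pi)C_*$.

The volume is the norm of the exterior product of the columns. The columns of $B'$ and $B''$ have norm at most 1 and differ by at most $2\eta$, so their exterior products differ by at most $2k\eta$. Therefore
$$\bigl|\operatorname{vol}(C)-\det(P+\operatorname{diag}Q)^{1/2}\bigr|\le2k\eta\,t_1\cdots t_k\le2k\eta\,(2k)^k\mu_1\cdots\mu_k.$$
Also $\|C\|_2\le\|P+\operatorname{diag}Q\|_2^{1/2}+4k\eta\ell$. By (5) and Lemma 2, an $\eta$ that depends only on $k$ and $\varepsilon$ gives both approximation factors. For S-optimality, first scale the nonzero columns to nearly unit norm.

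For the lower bounds, the two-level ratio of $\operatorname{vol}^{1/k}$ is
$$\theta^{-\theta/2}\left(\frac{a^2}{a^2+\theta b^2}\right)^{(1-\theta)/2}.$$
For $\theta=1/e$ and $b\to0$ it tends to $e^{1/(2e)}$. The hard matrices have unit-norm columns, so this bound also applies to S-optimality. For $a=b$ and $\theta\to1$, the ratio of $\operatorname{rvol}^{1/k}$ tends to $\sqrt2$.

Lemma 2 bounds $\rho(\Phi)$ from above by the stated values, and the bound for the volume has just been attained. For the relative volume, take the direct sum of one two-level pair with $a=b=1$ and $\theta$ near 1, and many pairs with $a=1$, $b$ near 0 and $\theta$ near $1/e$. The first pair supplies the factor $\sqrt2$, and the others supply $e^{1/(2e)}$. $\square$

## 7. Pseudo-inverse norms and condition numbers

We show that these criteria admit no constant factor.

**Theorem 7.** *Assume ETH, and let $2\le p,p'\le\infty$. In the plain problem, minimization of $\|C^\dagger\|_{(p)}$ and of $\|C\|_{(p')}\|C^\dagger\|_{(p)}$ has infinite threshold, and $\rho(\Phi)=\infty$.*

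*Proof.* Fix $a$ and $\theta$, and let $b\to0$. The two-level ratio tends to $\theta^{-1/2}$ for $\|C^\dagger\|_{(p)}$, and to 1 for $\|C\|_{(p')}$. Apply Corollary 1 and let $\theta\to0$. $\square$

## 8. Inequalities for $P+\operatorname{diag}Q$

We bound the trace, extreme eigenvalues and determinant (Lemma 2), and the Schatten norms (Lemma 3). Throughout, $P$ and $Q$ are positive semidefinite of order $k$.

**Lemma 2.** *The matrices $P+\operatorname{diag}Q$ and $P+Q$ have the same trace, and*
$$\|P+\operatorname{diag}Q\|_2\le2\|P+Q\|_2,\qquad P+Q\preceq k\,(P+\operatorname{diag}Q),$$
$$\det(P+Q)\le e^{k/e}\det(P+\operatorname{diag}Q).$$

*Proof.* The traces are clearly equal. The first inequality holds because $\|P\|_2$ and $\|\operatorname{diag}Q\|_2$ are at most $\|P+Q\|_2$.

For the other two, continuity and a diagonal congruence allow us to assume $\operatorname{diag}Q=I$. Then $\operatorname{trace}Q=k$, so $Q\preceq kI$, which gives the second inequality.

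Let $\widehat Q$ be obtained from $Q$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda,1\}$. Since $\widehat Q\succeq Q$ and $\widehat Q\succeq I$,
$$\det(P+Q)\le\det(P+\widehat Q)=\det\widehat Q\,\det(I+P^{1/2}\widehat Q^{-1}P^{1/2})\le\det\widehat Q\,\det(I+P).$$
From $\max\{\lambda,1\}\le e^{\lambda/e}$ follows $\det\widehat Q\le e^{k/e}$. $\square$

The next lemma shows that, for Schatten norms, noncommuting pairs are no worse than two-level pairs.

**Lemma 3.** *For $2<p<\infty$ and $q=p/2$,*
$$\|P+\operatorname{diag}Q\|_{(q)}\le\gamma_p^2\,\|P+Q\|_{(q)}.$$

*Proof.* Let $1/q+1/s=1$, let $Z$ be positive definite, and put $M=\operatorname{diag}Z$. We construct a matrix $W$ with
$$W\succeq Z,\qquad W\succeq M,\qquad\|W\|_{(s)}\le\gamma_p^2\|Z\|_{(s)}.\tag{6}$$
The lemma then follows by duality from
$$\operatorname{trace}\bigl(Z(P+\operatorname{diag}Q)\bigr)=\operatorname{trace}(ZP)+\operatorname{trace}(MQ)\le\operatorname{trace}\bigl(W(P+Q)\bigr).$$

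Let $\Pi$ be the spectral projector of $Z^s-M^s$ for its positive eigenvalues, and set
$$W\equiv\bigl(M^s+\Pi(Z^s-M^s)\bigr)^{1/s}.$$
Then $W^s\succeq Z^s$ and $W^s\succeq M^s$. The Löwner–Heinz inequality gives the first two relations in (6).

If $\Pi$ is $0$ or $I$, then $W$ is $M$ or $Z$, and the third relation follows from $\|M\|_{(s)}\le\|Z\|_{(s)}$. Otherwise scale $Z$ so that $\operatorname{trace}M^s=1$, and define $0<\theta<1$ and $z_1,z_2>0$ by
$$\operatorname{trace}(\Pi M^s)=1-\theta,\qquad\operatorname{trace}(\Pi Z^s)=(1-\theta)z_1^s,\qquad\operatorname{trace}((I-\Pi)Z^s)=\theta z_2^s.$$
Thus
$$\operatorname{trace}W^s=(1-\theta)z_1^s+\theta,\qquad \operatorname{trace}Z^s=(1-\theta)z_1^s+\theta z_2^s.$$

Lieb's theorem states that $(X,Y)\mapsto\operatorname{trace}(X^{1/s}Y^{1/q})$ is jointly concave on positive semidefinite matrices. Average the pair $(Z^s,M^s)$ with its conjugate by the reflection $2\Pi-I$. This removes the off-diagonal blocks and does not decrease the function. Hölder's inequality in each of the two diagonal blocks now gives
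$$1=\operatorname{trace}(ZM^{s-1})=\operatorname{trace}\bigl((Z^s)^{1/s}(M^s)^{1/q}\bigr)\le(1-\theta)z_1+\theta z_2\equiv\bar z.$$

Choose $x,y>0$ with $(1-\theta)x^q+\theta y^q=1$ that give equality in the weighted Hölder inequality against $(z_1,\bar z)$. Then
$$\begin{aligned}\|W\|_{(s)}&\le\bigl((1-\theta)z_1^s+\theta\bar z^s\bigr)^{1/s}=(1-\theta)z_1x+\theta\bar zy\\&=(1-\theta)z_1(x+\theta y)+\theta z_2(\theta y)\\&\le\|Z\|_{(s)}\bigl((1-\theta)(x+\theta y)^q+\theta(\theta y)^q\bigr)^{1/q}\le\gamma_p^2\|Z\|_{(s)}.\end{aligned}$$
The last step is (4) with $a^2=x$ and $b^2=y$. $\square$

## 9. A hard labeling problem

We prove the statement used in Section 3.1. It rests on two published results.

- **PIH [7, Theorem 1.2].** Under ETH there is $\varepsilon_0>0$ with the following property. Consider systems of constraints, each on two distinct variables, over an alphabet that is part of the input. No algorithm that is FPT in the number of variables distinguishes satisfiable systems from those in which every assignment violates at least a fraction $\varepsilon_0$ of the constraints.
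- **Parallel repetition [17].** In a *projection game*, one labels both sides of a bipartite graph. An edge is satisfied if its right label equals a prescribed function of its left label. The *value* is the largest fraction of satisfied edges. If the value is at most $1-\varepsilon$, then the $\ell$-fold product game has value at most $\exp(-c\varepsilon^2\ell)$, with an absolute constant $c>0$.

**Lemma 4.** *Assume ETH, and fix $r\ge2$ and $\delta>0$. No algorithm that is FPT in $k=r|E|$ distinguishes smooth Yes instances from smooth No instances of the $r$-partite labeling problem.*

*Proof.* Start with a system from PIH with $\nu$ variables. Replace all constraints on one pair of variables by $\lceil\nu^2w\rceil$ copies of their conjunction, where $w$ is their share of all constraints. This leaves at most $2\nu^2$ constraints and at worst halves $\varepsilon_0$; we keep the name $\varepsilon_0$. We may assume that each constraint is satisfiable by itself, and that each variable $v$ occurs in $d_v\ge1$ constraints.

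Put $\delta_0=\delta/(2r^4)$. We proceed in three steps.

**1. A regular game with few common neighbors.** Let $K=\prod_vd_v$, and let $N$ be an integer chosen below. Replace $v$ by $Nd_v$ copies. For each constraint on $v,v'$, place $K/(d_vd_{v'})$ identical *clauses* on every pair formed by a copy of $v$ and a copy of $v'$.

Each constraint produces $N^2K$ clauses, and each copy lies in $NK$ clauses. Satisfiability is preserved. In the other case, picking one random copy of each variable shows that every assignment to the copies violates at least a fraction $\varepsilon_0$ of the clauses.

Consider the game whose left vertices are the clauses, labeled by satisfying pairs, and whose right vertices are the copies. Each clause is joined to its two endpoints, and sends to each its value. The value of this game is 1 in the first case, and at most $1-\varepsilon_0/2$ in the second.

Choose $\ell$ so that the $\ell$-fold product has value at most $\delta_0$ in the second case. Then choose $N$ with $(1+1/N)^\ell\le1+\delta_0$. The product game has left degree $2^\ell$ and right degree $R=(NK)^\ell$.

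Pick a random right vertex $w$ and two independent random neighbors $u,u'$. Let $c(u,u')\ge1$ be their number of common neighbors. In each coordinate, the two clauses share their other endpoint with probability at most $1/N$. Hence $\mathbb E\,c(u,u')\le1+\delta_0$.

In the second case, label $u$ and $u'$ according to any two labelings of the left side. Their messages to $w$ agree with probability at most $\delta_0$, because the message of a random $u'$ defines a randomized labeling of the right side. Therefore
$$\mathbb E\bigl[c(u,u')\,\mathbf 1\{\text{the messages to }w\text{ agree}\}\bigr]\le2\delta_0.\tag{7}$$

**2. Hyperedges.** Let $U_1,\dots,U_r$ be copies of the left side. Number the neighbors of each right vertex $w$ by $\mathbb Z_R$. For $x,x'\in\mathbb Z_R$, create a hyperedge $(w,x,x')$ whose vertex in $U_j$ is neighbor number $x+jx'$ of $w$. The messages are those sent to $w$. Each vertex has degree $\Delta=2^\ell R$, and a satisfiable system gives a Yes instance.

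In the second case, fix a labeling and two parts $j\ne j'$. For $u\in U_j$ and $u'\in U_{j'}$, let $g(u,u')$ count the common right neighbors to which they send equal messages. For each $w$, at most $r$ pairs $(x,x')$ produce both $u$ and $u'$. Thus $\operatorname{ag}\le r\,g(u,u')$.

The number of triples $(w,u,u')$ in (7) equals $|E|$, so
$$\sum_{u,u'}g(u,u')^2\le\sum_{u,u'}g(u,u')\,c(u,u')\le2\delta_0|E|.$$
Summing over the pairs of parts gives $\sum\operatorname{ag}^2\le2r^4\delta_0|E|=\delta|E|$. This is the No condition.

**3. Smoothness.** Number the labels at each vertex by integers in $\{1,\dots,\Lambda\}$, and let $T=\lceil\Delta/\delta\rceil$. Define a new instance as follows.

- The vertices are the pairs $(u,z)$ with $u\in U$ and $z\in\{1,\dots,T\}^{U\setminus\{u\}}$.
- The hyperedges are the pairs $(h,y)$ with $h\in E$ and $y\in\{1,\dots,T\}^U$. For each $u\in h$, such a hyperedge contains $(u,z)$, where $z$ is the restriction of $y$.
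- A label of $(u,z)$ is a pair $(\alpha,\beta)$, with $\alpha$ a label of $u$ and $\beta\in\{0,\dots,|U|T\Lambda\}$.
- Its message to $(h,y)$ is $(\pi_{h,u}(\alpha),\ \beta+y_u\alpha)$.

The new degree is $D=\Delta T$. Two different labels of one vertex give the same number $\beta+y_u\alpha$ for at most one value of $y_u$. They therefore agree on at most $\Delta$ hyperedges. Since $\Delta^2\le\delta D$, the new instance is smooth.

If $\varphi$ is a labeling with equal messages in the old instance, give $(u,z)$ the label $\bigl(\varphi(u),\sum_{v\ne u}z_v\varphi(v)\bigr)$. All messages to $(h,y)$ then have second component $\sum_vy_v\varphi(v)$. So the Yes case is preserved.

For the No case, distinct vertices $(u,z)$ and $(u,z')$ share no hyperedge. If $u\ne u'$, then all hyperedges shared by $(u,z)$ and $(u',z')$ have the same $y$. Hence $\sum\operatorname{ag}^2$ splits into one sum for each $y$. For fixed $y$, the first components of the labels form a labeling of the old instance, so this sum is at most $\delta|E|$. The total is at most $\delta$ times the new number of hyperedges.

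The numbers of vertices and hyperedges are bounded by a computable function of $\nu$. The numbers of labels and messages are bounded by such a function times a polynomial in the alphabet size. Thus the reduction is FPT. $\square$
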